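# ADMISSIBLE MINIMAX ESTIMATORS OF THE MEAN OF A QUANTUM GAUSSIAN STATE, AND THE INADMISSIBILITY OF CLASSICAL SHRINKAGE

Claude

*Autonomous unpublished manuscript*

> The mean $\xi\in\mathbb C^n$ of a quantum Gaussian state with isotropic thermal noise is to be estimated with quadratic loss. The standard measurement yields a $2n$-variate normal observation $X$. When the measurement may also be chosen, an estimator $\delta(X)$ with finite risk is inadmissible unless it is complex affine. For $n\ge2$ and every known noise level we construct a family of estimators, based on other measurements, which are admissible and minimax. We do the same for an unknown noise level when reference modes are available.

**0. Summary.** The classical theory of the normal mean takes the observation $X$ as given. If the mean is the amplitude of a light field, then $X$ is the outcome of one measurement among many, and admissibility should be judged against all of them. For Gaussian states with isotropic noise and two or more modes, we prove that every classical admissible minimax estimator fails this test. We then give explicit minimax estimators which pass it.

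**1. Introduction.** Let $\mathcal H$ be a Hilbert space with orthonormal basis $e_k$, $k\in\{0,1,\dots\}^n$. Inner products are linear in the second argument, $|k|=\sum k_j$, and $1_j$ is the $j$th unit multi-index. Let $CN(\xi,\tau)$ be the law on $\mathbb C^n$ with density $(\pi\tau)^{-n}e^{-\|\gamma-\xi\|^2/\tau}$, or the point mass at $\xi$ if $\tau=0$. The $n$-mode Gaussian state with mean $\xi$ and noise level $N\ge0$ is

$$\rho_\xi=E\,\psi_\Gamma\psi_\Gamma^*,\qquad \Gamma\sim CN(\xi,N),\qquad \psi_\gamma=e^{-\|\gamma\|^2/2}\sum_k\frac{\gamma^k}{\sqrt{k!}}\,e_k. \tag{1.1}$$

Put $\sigma^2=N+1$ and $q=N/\sigma^2$. An *estimator* is a positive operator-valued measure $M$ on $\mathbb C^n$ with total mass the identity. This covers every measurement followed by any processing of its outcome. The risk is

$$R(\xi,M)=\sigma^{-2}\int\|z-\xi\|^2\,\mathrm{tr}\{\rho_\xi M(dz)\}. \tag{1.2}$$

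Admissibility and minimaxity always refer to the class of all such $M$. See Holevo [10] for the model, and Kahn and Guţă [12] for the role of Gaussian states as limit experiments.

The *heterodyne* measurement $\pi^{-n}\psi_x\psi_x^*\,dx$ has outcome $X\sim CN(\xi,\sigma^2)$, and $X$ has risk $n$. More generally, a *Gaussian measurement* replaces $\psi_x\psi_x^*$ by the translate by $x$ of a fixed centered Gaussian state. Its outcome is normal with mean $\xi$. The total variance is $n\sigma^2$ plus the mean photon number of that state, and so exceeds $n\sigma^2$ except in the heterodyne case.

Once $X$ has been observed we have the normal mean problem in $p=2n$ dimensions. For $n\ge2$ the estimator of James and Stein [11] dominates $X$. Alam [1] found minimax estimators, generalized Bayes for the priors $\|\xi\|^{2\nu-p}$, which are admissible among functions of $X$. Strawderman [20] found proper Bayes ones. The quantum theory also favors $X$: it is the best unbiased estimator, and a linear function of it is Bayes among all measurements for a circular normal prior (Yuen and Lax [21], Holevo [10]). One might therefore expect to measure $X$ and then apply the classical theory.

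Recent work on the quantum Stein effect proceeds in this way. Salmon, Strelchuk and Arvidsson-Shukur [18] and Rhodes, Moore and Dunningham [16] apply James–Stein shrinkage to the outcomes of a fixed measurement. In [17] the problem of characterizing the admissible estimators of a quantum model is raised. Gandar and Rubio [8] study Bayes estimation of a real parameter of a Gaussian state. We know of no earlier explicit admissible minimax estimator for $n\ge2$ and $N>0$.

To describe our estimators, let $0<\phi_K\le1$ for $K=0,1,\dots$, and put $\Phi_K=\prod_{j<K}\phi_j$. Suppose that a nonnegative random variable $T$ satisfies

$$E\,T^K=(n)_K\,\Phi_K^2,\qquad K=0,1,\dots, \tag{1.3}$$

where $(n)_K=n(n+1)\cdots(n+K-1)$. These moments determine its law. Let $Q$ be the law of $T^{1/2}U$, where $U$ is independent of $T$ and uniform on the unit sphere of $\mathbb C^n$. Since $E\,U^k\bar U^l=\delta_{kl}\,k!/(n)_{|k|}$, the functions $f_k(z)=\bar z^k/(\sqrt{k!}\,\Phi_{|k|})$ are orthonormal in $L^2(Q)$. Hence

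$$\langle e_k,M_\phi(B)e_l\rangle=\int_B\bar f_kf_l\,dQ \tag{1.4}$$

defines an estimator $M_\phi$. For $\phi\equiv1$ it is $X$. Resolutions of the identity of this kind are familiar in optics [13]. The difficulty is to find a sequence $\phi$ which satisfies (1.3) and also comes from a prior.

For a positive integer $c$ let

$$\phi_K=\frac1{y+c}\Big(\frac{y}{1-q^{y/c}}-cN\Big),\qquad y=K+u,\qquad u\ge u_0=n+\frac{c\log2}{\log(1/q)}, \tag{1.5}$$

with $u_0=n$ if $N=0$. We prove three theorems.

THEOREM 1.1. *Let $n\ge1$ and $N\ge0$. If $\delta(X)$ has everywhere finite risk and is admissible, then $\delta(x)=Ax+b$ almost everywhere, with $A$ a nonnegative definite Hermitian matrix. For $n\ge2$, no estimator based on a Gaussian measurement is both admissible and minimax.*

THEOREM 1.2. *Let $N\ge0$ be known. The minimax risk is $n$, and $X$ is admissible if $n=1$. If $n\ge2$ and $n-1\le c\le2n-2$, then the estimator $M_\phi$ given by* (1.4) *and* (1.5) *exists, has risk less than $n$ everywhere, and is admissible. It is proper Bayes if $c>n$. For $c=n-1$ and $u=u_0$,*

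$$R(\xi,M_\phi)<n-\frac{(n-1)^2}{9n+4\|\xi\|^2/\sigma^2}. \tag{1.6}$$

Now let $N$ be unknown, and suppose that there are also $m\ge1$ reference modes with mean zero and the same noise level. Several copies of (1.1) can be reduced to this form [14]. The loss is still $\|z-\xi\|^2/\sigma^2$, and estimators may act jointly on all $n+m$ modes.

THEOREM 1.3. *Let $n\ge2$, $m\ge1$ and $u\ge1$. Measure the total photon number $L$ of the reference modes, and apply to the other modes the estimator* (1.4) *with*

$$\phi_{K,L}=\frac{K+L+u}{K+L+u+r_L},\qquad r_L=\frac{(n-1)(L+m+3)}{m+2}. \tag{1.7}$$

*This estimator has risk less than $n$ for all $\xi\in\mathbb C^n$ and $N\ge0$, and it is admissible and minimax.*

Theorem 1.1 applies at every noise level to the estimators of [1], [11] and [20]. Its proof does not exhibit a dominating estimator, and we do not claim that $M_\phi$ dominates any given one of them. Nor do we discuss optical implementation.

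For Theorem 1.2 we follow the plan of [1]: the risk is bounded term by term in a Poisson mixture, and the prior is approximated by finite ones. The constant $c$ corresponds to $n-\nu$ there. The form of (1.7) is suggested by the classical estimators of Maruyama and Strawderman [15].

**2. Main results.** We begin with Theorem 1.1. Let $M_0$ be the estimator $\delta(X)$, and write $x\cdot\xi=\mathrm{Re}\langle x,\xi\rangle$. Steps 1 and 2 adapt arguments of Stein [19] and Brown [5]. Step 3 gives a local form of Holevo's condition [9] for an optimal measurement.

*Step 1.* For each $\varepsilon>0$ there is a finitely supported measure $\Pi_\varepsilon$, with $\Pi_\varepsilon\{0\}=1$, such that

$$\int\{R(\xi,M_0)-R(\xi,M)\}\,d\Pi_\varepsilon\le\varepsilon \tag{2.1}$$

for every $M$ with finite risk.

To see this, allow the estimate $\infty$, with infinite loss. The estimators then correspond to the positive unital maps from $C(\mathbb C^n\cup\{\infty\})$ to the bounded operators. These form a convex set which is compact for pointwise weak convergence, and $R(\xi,\cdot)$ is affine and lower semicontinuous on it. If the risk of $M$ is everywhere finite, then $M\{\infty\}=0$, because the $\psi_\gamma$ span a dense subspace.

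Put $r(\xi)=R(\xi,M_0)-\varepsilon1\{\xi=0\}$. By admissibility no $M$ has risk at most $r$ everywhere. By compactness the same is true on some finite set $F\ni0$. The vectors in $\mathbb R^F$ which lie above some risk function form a closed convex set, and this set can be strictly separated from $r$. The separating functional has nonnegative weights. Testing it on $M_0$ shows that the weight at $0$ is positive, and normalizing gives (2.1).

*Step 2.* Let $G_\varepsilon$ be the probability measure proportional to $e^{-\|\xi\|^2/\sigma^2}\Pi_\varepsilon(d\xi)$. The normalizing constant is at least one. The convex function

$$\Lambda_\varepsilon(x)=\frac{\sigma^2}2\log\int e^{2x\cdot\xi/\sigma^2}dG_\varepsilon$$

vanishes at $0$, and its gradient is the posterior mean given $X=x$. The marginal density of $X$ under $\Pi_\varepsilon$ is at least the $CN(0,\sigma^2)$ density. Applying (2.1) to $\nabla\Lambda_\varepsilon(X)$ therefore shows that $\nabla\Lambda_\varepsilon\to\delta$ locally in $L^2$ as $\varepsilon\to0$.

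By monotonicity of the gradient, $\|\nabla\Lambda_\varepsilon(x+v)\|\ge\frac12\|\nabla\Lambda_\varepsilon(x)\|$ whenever $v$ makes an angle of at most $\pi/3$ with $\nabla\Lambda_\varepsilon(x)$. So the gradients, and hence the $\Lambda_\varepsilon$, are locally uniformly bounded. It follows that $\int e^{C\|\xi\|}dG_\varepsilon$ stays bounded for each $C$.

Along a subsequence, $G_\varepsilon$ converges to a probability measure $G$, with convergence of the integrals of all continuous functions of exponential growth. We may thus take $\delta=\nabla\Lambda$, where $\Lambda$ is formed from $G$. In particular $\delta$ is smooth.

*Step 3.* We now vary the measurement. Let $(Vf)(x)=\pi^{-n/2}\langle\psi_x,f\rangle$, an isometry of $\mathcal H$ into $L^2(dx)$. From (1.1), the operator $\kappa_\xi=V\rho_\xi V^*$ has kernel

$$(\pi\sigma^2)^{-n}\exp\Big\{-\frac{\|x\|^2+\|x'\|^2}2+q\langle x,x'\rangle+\frac{\langle x,\xi\rangle+\langle\xi,x'\rangle-\|\xi\|^2}{\sigma^2}\Big\}. \tag{2.2}$$

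Let $f,f'$ be continuous functions supported in a ball $\mathcal B$. Put $H=ff'^*-f'f^*$ and $U_t=e^{tH}$, and define the estimators

$$M_t(B)=V^*U_t^*\,1_{\delta^{-1}(B)}\,U_tV,\qquad t\in\mathbb R.$$

Let $W_\xi$ be multiplication by $1_{\mathcal B}(x)\|\delta(x)-\xi\|^2$. The unitary $U_t$ commutes with $1_{\mathcal B}$ and is the identity outside $\mathcal B$. Therefore

$$\sigma^2\{R(\xi,M_t)-R(\xi,M_0)\}=\mathrm{tr}\{(U_t^*W_\xi U_t-W_\xi)1_{\mathcal B}\kappa_\xi1_{\mathcal B}\}.$$

Write this as $e^{-\|\xi\|^2/\sigma^2}\Delta_t(\xi)$. We have $\|W_\xi\|=O(1+\|\xi\|^2)$ and $\mathrm{tr}(1_{\mathcal B}\kappa_\xi1_{\mathcal B})=P_\xi(X\in\mathcal B)$. So $\Delta_t$ and its derivative in $t$ are continuous in $\xi$ and of exponential growth, uniformly in $t$.

By (2.1), $\int\Delta_t\,dG_\varepsilon\ge-\sigma^2\varepsilon$. Hence $\int\Delta_t\,dG\ge0$, with equality at $t=0$, and the derivative at $t=0$ must vanish. This derivative is $\mathrm{tr}(H\Xi)=2\,\mathrm{Re}\langle f',\Xi f\rangle$, where $\Xi$ is the skew-adjoint operator

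$$\Xi=\int e^{\|\xi\|^2/\sigma^2}\,1_{\mathcal B}(\kappa_\xi W_\xi-W_\xi\kappa_\xi)1_{\mathcal B}\,dG.$$

Since $f$, $f'$ and $\mathcal B$ are arbitrary, the continuous kernel of $\Xi$ vanishes. By (2.2), for all $x$ and $x'$,

$$\int\{\|\delta(x')-\xi\|^2-\|\delta(x)-\xi\|^2\}\,e^{(\langle x,\xi\rangle+\langle\xi,x'\rangle)/\sigma^2}\,dG=0. \tag{2.3}$$

*Step 4.* Fix $x$, and let $E_x$ be expectation under the probability measure proportional to $e^{2x\cdot\xi/\sigma^2}G(d\xi)$. Then $\zeta=\xi-\delta(x)$ has mean zero and real covariance matrix $\sigma^2A/2$, where $A=\nabla^2\Lambda(x)$. Take $x'=x+tv$ and put $d=\delta(x')-\delta(x)=tAv+O(t^2)$. Equation (2.3) becomes

$$E_x\big[(\|d\|^2-2d\cdot\zeta)\,e^{t\langle\zeta,v\rangle/\sigma^2}\big]=0.$$

Let $J$ denote multiplication by $i$, so that $\mathrm{Im}\langle\zeta,v\rangle=-\zeta\cdot Jv$. The imaginary part of the left side is $t^2\,Av\cdot AJv+O(t^3)$. Thus $v\cdot A^2Jv=0$ for all $v$, which means that $A^2$ commutes with $J$. So does its nonnegative square root $A$.

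The derivative of $\delta$ is therefore complex linear and Hermitian at every point. Hence $\delta$ is holomorphic, and each entry of its derivative is holomorphic together with its complex conjugate. The derivative is constant, which proves the first assertion.

For the second, recall that the minimax risk for a normal mean is the total variance. So among the Gaussian measurements only the heterodyne can give maximum risk at most $n$. By strict convexity of the loss, an admissible rule based on $X$ is nonrandomized. It is then affine, and the only affine rule with risk at most $n$ is $X$. For $n\ge2$, $X$ is dominated by the James–Stein estimator. This proves Theorem 1.1.

We turn to Theorem 1.2, and first identify the prior. For a nonzero finite measure $\mu$ on $(q,1)$ put

$$w_K=\int s^K\mu(ds),\qquad \phi^\mu_K=\frac1{w_K}\int\frac{s-q}{1-q}\,s^K\mu(ds)=\sigma^2\frac{w_{K+1}}{w_K}-N. \tag{2.4}$$

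Clearly $0<\phi_K^\mu<1$. Let $a=q^{1/c}$, and take for $\mu$ the image of the measure $\prod_{i=0}^{c-1}s_i^{u+i-1}ds_i$ on $(a,1)^c$ under the map $s=s_0\cdots s_{c-1}$. With $y=K+u$ and $\eta=a^y$,

$$w_K=\prod_{i=0}^{c-1}\frac{1-a^{y+i}}{y+i},\qquad \frac{w_{K+1}}{w_K}=\frac y{y+c}\cdot\frac{1-q\eta}{1-\eta}. \tag{2.5}$$

Substitution in (2.4) shows that $\phi^\mu$ is the sequence (1.5).

If $a=0$, the moments show that $\mu$ has density $s^{u-1}(1-s)^{c-1}/\Gamma(c)$. If $a>0$, the density is at most this. It is equal to this for $s>a$, since $s>a$ forces every $s_i>a$.

Next we verify (1.3). Define

$$\alpha_K=\frac c{y+c},\qquad \alpha'_K=cN\frac{1-\eta}y,\qquad \alpha''_K=\frac{\eta^2}{(1-\eta)^2}.$$

Then $\phi_K=(1-\alpha_K)(1-\alpha_K')/(1-\eta)$ and $1-\alpha''_K=(1-2\eta)/(1-\eta)^2$, so that

$$(K+n)\phi_K^2=\frac{K+n}{1-2\eta}\,(1-\alpha_K)^2(1-\alpha'_K)^2(1-\alpha''_K). \tag{2.6}$$

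Each of the three sequences is the moment sequence of a positive measure on $(0,1)$:

$$\alpha_K=c\int_0^1s^{y+c-1}ds,\qquad\alpha_K'=cN\int_a^1s^{y-1}ds,\qquad\alpha_K''=\sum_{i\ge2}(i-1)a^{iy}.$$

Each is less than one. For $\alpha'$ this follows from $\phi_K>0$. For $\alpha''$ it follows from $\eta<\frac12$, which holds because $u\ge u_0$. By Lemma 2.1 below, the partial products of each of the last five factors in (2.6) are the moments of a nonnegative random variable.

For the first factor write $2\eta=\theta a^{K+n}$, where $\theta=2a^{u-n}\le1$ (take $\theta=0$ if $N=0$). Let $Y=\sum_{i=0}^{I}a^iE_i$, where the $E_i$ are standard exponential, $P(I\ge i)=\theta^i$, and all these variables are independent. The function $\chi(t)=Ee^{tY}$ satisfies

$$(1-t)\chi(t)=1-\theta+\theta\chi(at).$$

Comparing coefficients gives $EY^k=\prod_{j=1}^kj/(1-\theta a^j)$, a case of the moment formula for exponential functionals in [3]. After the law of $Y$ is reweighted by $Y^{n-1}$, its $K$th moment is $\prod_{j<K}(j+n)/(1-\theta a^{j+n})$, as required.

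The product of independent copies of the six variables satisfies (1.3). Thus $M_\phi$ exists.

We now compute the risk of any estimator (1.4). The basic relation is

$$\bar z_jf_k=\phi_{|k|}(k_j+1)^{1/2}f_{k+1_j}. \tag{2.7}$$

Expand $\psi_\gamma$ in the basis $e_k$, and let $K$ be Poisson with mean $\lambda=\|\gamma\|^2$. By (2.7), in the state $\psi_\gamma\psi_\gamma^*$ the estimate $z$ satisfies

$$Ez=\gamma F(\lambda),\quad\text{where }F(\lambda)=E\phi_K,\qquad E\|z\|^2=E(K+n)\phi_K^2.$$

We have $\lambda F=EK\phi_{K-1}$ and $\lambda F'=EK(\phi_K-\phi_{K-1})$. Now average over $\Gamma\sim CN(\xi,N)$, so that $K$ has a mixed Poisson law with mean $\|\xi\|^2+nN$. Gaussian integration by parts gives $E\langle\Gamma-\xi,\Gamma\rangle F=N\,E(nF+\lambda F')$, and therefore

$$E\langle\xi,z\rangle=E\{\sigma^2K\phi_{K-1}-N(K+n)\phi_K\}.$$

With $g_K=1-\phi_K$ we obtain

$$R(\xi,M_\phi)=n+E\{\sigma^{-2}(K+n)g_K^2-2(K+n)g_K+2Kg_{K-1}\}. \tag{2.8}$$

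For $N=0$ this expression is familiar from the Poisson problem of Clevenson and Zidek [7].

For the sequence (1.5),

$$g_K=\frac{b_K}{K+v},\qquad v=u+c>n,\qquad b_K=c\sigma^2-\frac{y}{a^{-y}-1},$$

where $b_K=c$ if $N=0$. The sequence $b_K$ is positive, nondecreasing and at most $c\sigma^2$. Hence

$$(K+n)g_K-Kg_{K-1}\ge b_K\,\frac{(n-1)K+n(v-1)}{(K+v)(K+v-1)}>(n-1)g_K. \tag{2.9}$$

Also $\sigma^{-2}(K+n)g_K^2\le cg_K$. By (2.8),

$$R(\xi,M_\phi)<n-(2n-2-c)\,Eg_K, \tag{2.10}$$

and the right side is at most $n$ when $c\le2n-2$.

To obtain (1.6), note that $\log(1/q)\ge\sigma^{-2}$, that $y\log(1/a)\ge\log2$, and that $t/(e^t-1)$ is decreasing. These give $b_K\ge(1-\log2)c\sigma^2$. For $c=n-1$ and $u=u_0$ we also have

$$E(K+v)\le\|\xi\|^2+(2+\log2)n\sigma^2.$$

Jensen's inequality in (2.10) now yields (1.6).

The remaining assertions of Theorem 1.2 are proved in Section 3. We still owe the following lemma, which is of the type studied in [2] and [3].

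LEMMA 2.1. *Let $\alpha_K=\int s^K\kappa(ds)$, where $\kappa$ is a positive measure on $(0,1)$ of mass less than one. Then $\prod_{j<K}(1-\alpha_j)=EW^K$ for some random variable $W$ in $[0,1]$.*

PROOF. We have $-\log(1-\alpha_j)=\int s^j\kappa'(ds)$, where $\kappa'$ is the sum over $i\ge1$ of $i^{-1}$ times the $i$th multiplicative convolution power of $\kappa$. This is a finite measure. Let $W$ be the product of the points of a Poisson process on $(0,1)$ with intensity $\kappa'(ds)/(1-s)$. Then

$$EW^K=\exp\Big\{-\int\frac{1-s^K}{1-s}\,\kappa'(ds)\Big\}=\prod_{j<K}(1-\alpha_j).\qquad\square$$

**3. Admissibility of $M_\phi$.** For $q<s<1$ let $\Pi_s=CN(0,\tau)$, with $\tau=(1-s)^{-1}-\sigma^2$. Under this prior $\Gamma\sim CN(0,s/(1-s))$, and $E(\xi\mid\Gamma)=\Gamma(s-q)/\{s(1-q)\}$. Integration in (1.1) gives

$$\begin{aligned}\int\rho_\xi\,d\Pi_s&=(1-s)^n\sum_ks^{|k|}e_ke_k^*,\\ \int\xi_j\rho_\xi\,d\Pi_s&=(1-s)^n\,\frac{s-q}{1-q}\sum_ks^{|k|}(k_j+1)^{1/2}e_ke_{k+1_j}^*.\end{aligned} \tag{3.1}$$

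Given $\mu$ as in (2.4), put $\Pi^\mu=\int\Pi_s(1-s)^{-n}\mu(ds)$. Suppose for the moment that the support of $\mu$ is bounded away from $1$. Then $\Pi^\mu$ is finite and has finite second moment.

Let $M$ be any estimator with $\int R\,d\Pi^\mu<\infty$. By Naimark's theorem, $M(B)=V^*P(B)V$ for an isometry $V$ and a spectral measure $P$. Put $Z_j=\int z_jP(dz)$. By (3.1), $\sum_{k,j}w_{|k|}\|Z_jVe_k\|^2<\infty$. We may therefore define, for real $\lambda$,

$$D_K(M,\lambda)=\sum_{|k|=K}\sum_{j=1}^n\big\|Z_j^*Ve_k-\lambda(k_j+1)^{1/2}Ve_{k+1_j}\big\|^2.$$

This is a nonnegative quadratic in $\lambda$, with leading coefficient $\omega_K=(K+n)\binom{K+n-1}K$.

Expand $\|z-\xi\|^2$, use (3.1) and $\|Z_jVe_k\|=\|Z_j^*Ve_k\|$, and complete the square. This gives

$$\sigma^2\int R(\xi,M)\,d\Pi^\mu=\int\|\xi\|^2d\Pi^\mu-\sum_K\omega_Kw_K(\phi_K^\mu)^2+\sum_Kw_KD_K(M,\phi^\mu_K). \tag{3.2}$$

The cross terms converge absolutely by the Schwarz inequality. Dropping the last sum gives a Bayes form of the bound of Yuen and Lax [21]. For the estimators (1.4), relation (2.7) gives

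$$D_K(M_\phi,\lambda)=\omega_K(\phi_K-\lambda)^2. \tag{3.3}$$

For $\Pi^\mu=\Pi_s$, (3.2) shows that the Bayes risk of every estimator is at least $n(s-q)/(1-q)$. Letting $s\to1$, we see that the minimax risk is $n$.

We also need to know that a bounded risk function is continuous. Fix $s\in(q,1)$ and put $\bar\rho=\sum s^{|k|}e_ke_k^*$. The Schwarz inequality gives

$$\psi_\gamma\psi_\gamma^*\le e^{\|\gamma\|^2(1/s-1)}\bar\rho.$$

Since $N(1/s-1)<1$, it follows that $\rho_\xi\le C\bar\rho$ locally uniformly in $\xi$. If the risk is bounded, then $\int\|z\|^2\,\mathrm{tr}\{\bar\rho M(dz)\}<\infty$ by (3.1). So the integral (1.2) converges locally uniformly. As $\rho_\xi$ is continuous in trace norm, the risk is continuous.

We can now use the method of Blyth [4]. Let $M_\phi$ have bounded risk. Suppose that there are measures $\mu_\ell$, each supported away from $1$, whose sequences $w^\ell$ and $\phi^\ell$ in (2.4) satisfy

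$$\liminf_{\ell\to\infty}w_K^\ell>0\ \text{ for each }K,\qquad P(\ell)=\sum_K\omega_Kw^\ell_K(\phi_K-\phi_K^\ell)^2\to0. \tag{3.4}$$

We claim that $M_\phi$ is then admissible. Let $R(\xi,M)\le R(\xi,M_\phi)$ for all $\xi$. By (3.2) and (3.3),

$$\sum_Kw_K^\ell D_K(M,\phi_K^\ell)\le P(\ell).$$

Thus $D_K(M,\phi_K^\ell)\to0$ and $\phi_K^\ell\to\phi_K$, so that $D_K(M,\phi_K)=0$ for every $K$. A nonnegative quadratic with this zero and with leading coefficient $\omega_K$ must be (3.3). By (3.2), $M$ and $M_\phi$ have the same Bayes risk under $\Pi_s$. This prior has a positive density and both risk functions are continuous, so they are identical. This proves the claim.

The measure $\mu$ of Section 2 satisfies the conditions of Lemma 3.1 below when $c\ge n-1$. Since $\omega_K\le C(K+1)^n$, the lemma gives (3.4). Hence $M_\phi$ is admissible.

If $c>n$, then $\Pi^\mu$ is finite. For any $M$ with finite Bayes risk, (3.2) gives

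$$\sigma^2\int\{R(\xi,M_\phi)-R(\xi,M)\}\,d\Pi^{\mu_\ell}\le P(\ell).$$

As $\mu_\ell$ increases to $\mu$, monotone convergence shows that $M_\phi$ is Bayes for $\Pi^\mu$.

Finally let $n=1$ and $\phi\equiv1$. For $0<c<1$ take $\mu(ds)=c(1-s)^{c-1}ds$ on $(q,1)$. Then $w_K\to1$ as $c\to0$. Comparison with the same density on $(0,1)$ gives

$$w_K\le\prod_{j=1}^K\frac j{j+c}\le(K+1)^{-c},\qquad 1-\phi_K^\mu\le\frac{\sigma^2c}{K+1}.$$

Hence $\sum\omega_Kw_K(1-\phi_K^\mu)^2\le\sigma^4c(1+c)$. For each $c$, Lemma 3.1 provides $\ell$ such that $w_0-w_0^\ell\le c$ and $\sum\omega_Kw_K^\ell(\phi^\ell_K-\phi^\mu_K)^2\le c$. As $c\to0$ these measures satisfy (3.4), so $X$ is admissible.

Theorem 1.2 is thus reduced to the next lemma. The cutoff in it is that of Brown and Hwang [6].

LEMMA 3.1. *Let $c>0$ and $c\ge n-1$. Suppose that $\mu$ has a density which is at most $C(1-s)^{c-1}$ on $(q,1)$ and at least $C^{-1}(1-s)^{c-1}$ near $1$. Put $\mu_\ell=h_\ell^2\mu$, where $h_\ell(s)=\{1+\ell^{-1}\log(1-s)\}_+$. Then $w_K^\ell\uparrow w_K$, and*

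$$\sum_K(K+1)^nw_K^\ell(\phi_K^\ell-\phi_K^\mu)^2\to0.$$

PROOF. The first assertion is clear. Below, $C$ denotes constants independent of $K$ and $\ell$.

The weight $w_K$ is of exact order $(K+1)^{-c}$. Give $s$ the law $s^K\mu(ds)/w_K$, and put $Y=(K+1)(1-s)$ and $h=h_\ell(s)$. Since $s^K\le e^{1-Y}$, the density of $Y$ at $t$ is at most $Ct^{c-1}e^{-t}$. We have

$$w_K^\ell=w_KEh^2,\qquad\phi_K^\ell-\phi_K^\mu=-\frac{\sigma^2\,\mathrm{Cov}(h^2,Y)}{(K+1)Eh^2}.$$

Let $(h',Y')$ be an independent copy of $(h,Y)$. Then

$$\mathrm{Cov}(h^2,Y)=\tfrac12E(h+h')(h-h')(Y-Y').$$

By the Schwarz inequality its square is at most $Eh^2\cdot\Delta_K$, where $\Delta_K=E(h-h')^2(Y-Y')^2$. So the $K$th term of the sum is at most

$$C(K+1)^{n-c-2}\Delta_K\le C\Delta_K/(K+1).$$

Since $|h-h'|\le\ell^{-1}|\log(Y/Y')|$, we have $\Delta_K\le C\ell^{-2}$. The terms with $K+1\le e^{2\ell}$ therefore contribute $O(1/\ell)$.

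For the other terms, $h=0$ unless $Y>(K+1)^{1/2}$. Hence $\Delta_K\le E\max(Y,Y')^4/(K+1)\le C/(K+1)$, and these terms contribute $O(e^{-2\ell})$. $\square$

**4. Unknown noise.** We prove Theorem 1.3. For each $L$, the sequence

$$g_{K,L}=1-\phi_{K,L}=\frac{r_L}{K+v_L},\qquad v_L=L+u+r_L>n,$$

satisfies the condition of Lemma 2.1. Since $(n)_K$ is the moment sequence of a gamma variable, (1.3) holds and the estimator exists.

The reference modes have a basis $e'_l$ and are in the state $(1-q)^m\sum_lq^{|l|}e_l'e_l'^*$. Thus $L$ is negative binomial and independent of the first $n$ modes. Formula (2.8) holds conditionally on $L$, with $\sigma^{-2}=1-q$. By (2.9), its last two terms add up to less than $-2(n-1)g_{K,L}$.

To treat the first term, we use the negative binomial identity

$$q\,Ef(L)=E\Big\{\frac L{L+m-1}f(L-1);\,L\ge1\Big\}.$$

We also have $g_{K,L-1}/g_{K,L}\ge1-(L+m+3)^{-1}$ and $(K+n)g_{K,L}\le r_L$. Together these give

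$$(1-q)E(K+n)g_{K,L}^2\le E\,r_L\vartheta_L\,g_{K,L},$$

where

$$\vartheta_0=1,\qquad \vartheta_L=\frac{m-1}{L+m-1}+\frac2{L+m+3}\quad(L\ge1).$$

For every $L$,

$$r_L\vartheta_L\le(n-1)\frac{m+5}{m+2}\le2(n-1).$$

So the risk is less than $n$. For fixed $N$ the reference modes are in a known state, and any estimator induces one on the first $n$ modes with the same risk. By Theorem 1.2, no estimator has maximum risk below $n$. This proves minimaxity.

For admissibility, let $\mu(ds)=s^{u-1}(1-s)^{n-2}ds$ on $(0,1)$, and let $\mu_\ell$ and $w^\ell$ be as in Lemma 3.1, applied with $N=0$ and $c=n-1$. Define a finite prior on $(\xi,q)$ as follows. Give $(s,t)\in(0,1)^2$ the measure

$$(1-s)^{-n}(1-st)^{-m}(1-t)^{m+1}\,\mu_\ell(ds)\,dt,$$

put $q=st$, and draw $\xi$ from the corresponding $\Pi_s$.

Define $D_{K,L}$ like $D_K$, with $e_k\otimes e'_l$ in place of $e_k$ and a further sum over $|l|=L$. The computation leading to (3.2) shows that the Bayes risk of $M$ is a constant plus $\sum w^\ell_{K,L}D_{K,L}(M,\phi^\ell_{K,L})$. Here $w_{K,L}^\ell$ and $w_{K,L}^\ell\phi_{K,L}^\ell$ are the integrals of

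$$(1-q)s^Kq^L\qquad\text{and}\qquad(s-q)s^Kq^L$$

with respect to $(1-t)^{m+1}\mu_\ell(ds)\,dt$.

These integrals can be evaluated, because $s-q=s(1-t)$ and $1-q=(1-s)+s(1-t)$. Put $S=K+L$ and

$$B_L=\int_0^1t^L(1-t)^{m+1}dt,\qquad\beta_L=\frac{m+2}{L+m+3},\qquad Y_S^\ell=1-\frac{w^\ell_{S+1}}{w_S^\ell}.$$

Then

$$w_{K,L}^\ell=B_Lw_S^\ell\{Y_S^\ell+(1-Y_S^\ell)\beta_L\},\qquad1-\phi_{K,L}^\ell=\frac{Y_S^\ell}{Y_S^\ell+(1-Y_S^\ell)\beta_L}. \tag{4.1}$$

Without the cutoff, $Y_S^\ell$ becomes $Y_S=(n-1)/(S+u+n-1)$, and (4.1) becomes (1.7). The denominator in (4.1) is at least $\beta_L$, with or without the cutoff. Therefore

$$w_{K,L}^\ell(\phi_{K,L}^\ell-\phi_{K,L})^2\le B_L\beta_L^{-1}\,w_S^\ell(Y_S^\ell-Y_S)^2.$$

There are $\binom{L+m-1}L$ indices with $|l|=L$, and $\binom{L+m-1}LB_L/\beta_L=O((L+1)^{-2})$ is summable. So the analogue of $P(\ell)$ is at most

$$C\sum_S(S+1)^nw_S^\ell(Y_S^\ell-Y_S)^2,$$

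which tends to zero by Lemma 3.1. The weights $w_{K,L}^\ell$ increase to positive limits.

As in Section 3, an estimator $M$ whose risk is nowhere larger than ours must have $D_{K,L}(M,\phi_{K,L})=0$ for all $K$ and $L$. It then has the same quadratics $D_{K,L}$ as our estimator. For each fixed $q\in[0,1)$, the two estimators therefore have the same Bayes risk under $\Pi_s$, $s>q$. By continuity in $\xi$ their risk functions coincide. This completes the proof of Theorem 1.3.

## REFERENCES

[1] ALAM, K. (1973). A family of admissible minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **1** 517–525.

[2] BERG, C. and DURÁN, A. J. (2004). A transformation from Hausdorff to Stieltjes moment sequences. *Ark. Mat.* **42** 239–257.

[3] BERTOIN, J. and YOR, M. (2001). On subordinators, self-similar Markov processes and some factorizations of the exponential variable. *Electron. Comm. Probab.* **6** 95–106.

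[4] BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

[5] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[6] BROWN, L. D. and HWANG, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III* **1** 205–230. Academic Press, New York.

[7] CLEVENSON, M. L. and ZIDEK, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *J. Amer. Statist. Assoc.* **70** 698–705.

[8] GANDAR, E. and RUBIO, J. (2026). Closed-form Bayesian quantum estimation of Gaussian states. arXiv:2605.16978.

[9] HOLEVO, A. S. (1973). Statistical decision theory for quantum systems. *J. Multivariate Anal.* **3** 337–394.

[10] HOLEVO, A. S. (1982). *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, Amsterdam.

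[11] JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

[12] KAHN, J. and GUŢĂ, M. (2009). Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.* **289** 597–652.

[13] KLAUDER, J. R., PENSON, K. A. and SIXDENIERS, J.-M. (2001). Constructing coherent states through solutions of Stieltjes and Hausdorff moment problems. *Phys. Rev. A* **64** 013817.

[14] KUMAGAI, W. and HAYASHI, M. (2013). Quantum hypothesis testing for Gaussian states: quantum analogues of $\chi^2$, $t$-, and $F$-tests. *Comm. Math. Phys.* **318** 535–574.

[15] MARUYAMA, Y. and STRAWDERMAN, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.* **33** 1753–1770.

[16] RHODES, L. A., MOORE, S. W. and DUNNINGHAM, J. A. (2026). James–Stein estimation for quantum sensing schemes. arXiv:2607.12651.

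[17] SALMON, W., STRELCHUK, S. and ARVIDSSON-SHUKUR, D. R. M. (2022). Only classical parameterised states have optimal measurements under least squares loss. arXiv:2205.14142.

[18] SALMON, W., STRELCHUK, S. and ARVIDSSON-SHUKUR, D. R. M. (2024). James–Stein estimation in quantum Gaussian sensing. arXiv:2404.02203.

[19] STEIN, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* **26** 518–522.

[20] STRAWDERMAN, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.

[21] YUEN, H. P. and LAX, M. (1973). Multiple-parameter quantum estimation and measurement of nonselfadjoint observables. *IEEE Trans. Inform. Theory* **19** 740–750.
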